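# A Sharp Width Threshold for Spurious Local Minima near the Initialization of Deep ReLU Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine the width at which spurious local minima disappear from a neighborhood of constant size around a Gaussian initialization. For a bias-free ReLU network with one output, $H$ hidden layers and $m$ linearly independent training inputs, the threshold is $\log_2(m+H)$. If the width exceeds this by any fixed factor, then with high probability every local minimum, differentiable or not, within a constant relative spectral distance of the initialization is global. The constant does not depend on the depth, the width or the data. If the width falls short by any fixed factor, then for orthogonal inputs and suitable targets the initial hidden weights already belong to a spurious local minimum. With one wide first layer, whose radius depends on the data, the positive result extends to arbitrary pairwise non-parallel inputs.

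## 1 Introduction

Deep neural networks are trained by local methods from random weights, and they usually reach a small training error although the error function is neither convex nor smooth. A natural explanation is that spurious (that is, non-global) local minima lie far from the starting point. We ask how far they are, and how wide the network must be to keep them away.

**Local minima in neural networks.** Choromanska et al. modeled a ReLU network by treating the activity of its paths as independent Bernoulli variables [1], and posed the removal of their assumptions as an open problem [2]. Kawaguchi proved that all local minima are global for deep linear networks, and for the ReLU model under two of these assumptions [3]. Laurent and von Brecht extended the linear result to convex differentiable losses for networks without bottlenecks [4]. Gori and Tesi [5] and Nguyen and Hein [6] used linear independence of the inputs, or of the outputs of one hidden layer, for smooth activations under rank conditions on the weights. Soudry and Carmon treated differentiable local minima of leaky ReLU networks with dropout-like noise [7].

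True ReLU networks do have spurious local minima [8], and non-differentiable minima cannot be ignored [9]. Lu et al. showed that deep narrow networks are likely to be dead at initialization [10]. Safran and Shamir used homogeneity to construct descent paths from random starting points [11]. Karhadkar et al. proved that most activation patterns give a Jacobian of full rank when the last hidden layer has more neurons than there are training patterns and the other layers have logarithmic width [12]. Their result for deep networks counts patterns and concerns the interiors of activation regions. It does not bound the distance to the exceptional ones.

**Neural Tangent Kernel.** Jacot et al. described the training of infinitely wide networks by the Neural Tangent Kernel (NTK) [13]. Allen-Zhu et al. proved a lower bound on the gradient of a deep ReLU network throughout a spectral-norm ball around the initialization [14, Theorem 3]. The required width and the inverse of the radius are both polynomial in the depth, the number of patterns and the inverse separation of the data. They observed that practical training leaves this ball. Zou and Gu improved the polynomials [15]. Nguyen and Mondelli allowed narrow layers after one wide layer, for smooth strictly increasing activations [16].

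Our starting point is the work of Nitta [17]. He showed that each path is active with probability $2^{-H}$ at initialization, and argued that Kawaguchi's two assumptions hold in the NTK regime. The error function there is averaged over the path activities. In the actual network these activities are functions of the weights, so one needs to control them at all nearby weights simultaneously.

**Results of this paper.** We obtain this control, and with it a sharp threshold for the actual error function (Theorem 4). Suppose that the hidden layers have width $d$, the output is scalar and the inputs are linearly independent. Fix $\alpha>0$ and let $m+H\to\infty$.

- If $d\ge(1+\alpha)\log_2(m+H)$, then with probability tending to one there is no spurious local minimum within relative spectral distance $\varepsilon(\alpha)>0$ of the initialization, for any targets and any output weights.
- If $d\le(1-\alpha)\log_2(m+H)$ and the inputs are orthogonal, then with probability tending to one the distance is zero for suitable targets.

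The distance is at most a constant, so the order of the radius is also optimal. To our knowledge, neither a depth-independent radius nor a width logarithmic in the depth was known for such a neighborhood. Theorem 5 covers general inputs, and Theorem 2 gives a partial extension to several outputs.

## 2 Analysis on spurious local minima

In this section, we relate local minima to active paths and show that active paths cannot be destroyed near the initialization.

### 2.1 The network model

The network has $H$ hidden layers of widths $d_1,\dots,d_H$, input dimension $d_x$ and output dimension $d_y$. As in [3, 17], there are no biases. Let $\varphi(u)=\max(0,u)$, applied coordinatewise. The net inputs $U_l$, the hidden outputs $h_l$ and the output $f$ are

$$h_0(x)=x,\qquad U_l(x)=W_lh_{l-1}(x),\qquad h_l(x)=\varphi(U_l(x)),\qquad f(x)=W_{H+1}h_H(x).$$

Let $\Theta=(W_1,\dots,W_{H+1})$, and let the columns of $X=(X_1,\dots,X_m)$ be the input training patterns. The error function is

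$$L(\Theta)=\sum_{i=1}^m\ell_i(f(X_i)),$$

where each $\ell_i$ is convex and twice continuously differentiable. The *squared error* is the case $\ell_i(f)=\frac12\|f-Y_i\|^2$. We say that $\Theta$ *fits* pattern $i$ if $\nabla\ell_i(f(X_i))=0$. A parameter that fits every pattern is a global minimum. Local minima are not assumed to be strict or differentiable.

A neuron is *active* for a pattern if its net input is strictly positive. A path is active if all its hidden neurons are active. We call $\Theta$ **$\nu$-regular** if there is a layer $k\in\{0,\dots,H\}$ such that

- $h_k(X_1),\dots,h_k(X_m)$ are linearly independent, and
- every pattern has at least $\nu$ active neurons in every hidden layer above $k$.

The second condition says that each pattern has $\nu$ disjoint active paths through the layers above $k$. Regularity is an open condition. We write $q_1,\dots,q_m$ for vectors such that $q_i^Th_k(X_j)$ is $1$ if $i=j$ and $0$ otherwise.

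The initial matrices $W_l^0$ have independent $N(0,\sigma_l^2)$ entries, with arbitrary $\sigma_l>0$. With $\|\cdot\|$ denoting the Euclidean or spectral norm, put

$$\operatorname{dist}(\Theta)=\max_{1\le l\le H}\frac{\|W_l-W_l^0\|}{\sigma_l\sqrt{d_l}}.$$

This places no restriction on $W_{H+1}$. Multiplying $W_l$ by a positive number and dividing $W_{H+1}$ by the same number preserves $L$. We therefore assume from now on that $\sigma_l^2=1/d_l$. A square initial matrix then has norm close to $2$.

### 2.2 Analysis

**Flow of analysis.** Theorems 1 and 2 are deterministic and describe the error function at regular parameters. Theorem 3 shows that active paths persist under all perturbations of constant size. Theorems 4 and 5 combine these facts, and Corollary 1 states the consequence for training.

**Analysis at regular parameters.**

**Theorem 1.** *Let $d_y=1$, and suppose that $\Theta$ is $1$-regular and does not fit every pattern. Then there is a straight line through $\Theta$ along which $L$ is twice differentiable at $\Theta$ and has a nonzero first derivative or a negative second derivative. In particular, every $1$-regular local minimum is global.*

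*Proof.* Write $a=W_{H+1}^T$, $h_j=h_H(X_j)$ and $r_j=\ell_j'(a^Th_j)$. Choose $i$ with $r_i\ne0$. If $k=H$, then $\nabla_aL=\sum_jr_jh_j\neq0$ by linear independence.

Let $k<H$, and replace $W_{k+1}$ by $W_{k+1}+sU_{k+1}(X_i)q_i^T$ with $s>-1$. By positive homogeneity, this multiplies all net inputs of pattern $i$ above layer $k$ by $1+s$. The other patterns are unchanged. On the affine subspace with coordinates $(s,a)$, the error is therefore locally the $C^2$ function

$$\Phi(s,a)=\ell_i\big((1+s)a^Th_i\big)+\sum_{j\ne i}\ell_j(a^Th_j).$$

If $\nabla\Phi\neq0$ at $\Theta$, we are done. Otherwise $\partial_s\Phi=r_ia^Th_i=0$, so $a^Th_i=0$. It follows that

$$\partial_s^2\Phi=0,\qquad \partial_s\nabla_a\Phi=r_ih_i.$$

Regularity gives $h_i\ne0$. A symmetric matrix with a zero diagonal entry and a nonzero entry in the same row has a negative eigenvalue. ∎

The next theorem allows any number of outputs. Its first part adapts the error-preserving perturbations used for linear networks in [4].

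**Theorem 2.** *Let $\Theta$ be $\nu$-regular with $\nu\ge m$.*

1. *If $\Theta$ is a local minimum and each pattern has fewer than $\nu-m$ hidden neurons with net input exactly zero, then $\Theta$ fits every pattern.*
2. *For the squared error, if $\Theta$ is not a local minimum, then there is a continuous path from $\Theta$ along which $L$ decreases strictly to zero. The hidden weights can be kept arbitrarily close to those of $\Theta$.*

*Proof.* (1) The case $k=H$ follows from the gradient in $W_{H+1}$. Let $k<H$, and suppose that $r=\nabla\ell_i(f(X_i))\ne0$. Let $D_l$ be the diagonal projection onto the neurons of layer $l$ that are active for $X_i$.

For $k<l\le H$, choose a nonzero $z_l$ in the range of $D_l$ with two properties. It is orthogonal to all $h_l(X_j)$, and for every $l<l'\le H$ the vector

$$W_{l'}D_{l'-1}W_{l'-1}\cdots D_{l+1}W_{l+1}z_l\tag{1}$$

vanishes at the coordinates where $U_{l'}(X_i)$ vanishes. This is possible because there are fewer than $\nu$ linear constraints.

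Put $z_{H+1}=r$ and $W_{l+1}(t)=W_{l+1}+tz_{l+1}z_l^T$ for $k<l\le H$. No net input or output changes, so the new parameter is a local minimum for small $t$.

Now add $sz_{k+1}q_i^T$ to $W_{k+1}$. Only pattern $i$ is affected. By induction on $l'$, for small $|s|$ its net input in hidden layer $l'>k$ changes by $s$ times a linear combination of $z_{l'}$ and the vectors (1). In particular, zero net inputs remain zero, and the others keep their signs. The derivative of $L$ at $s=0$ is thus

$$r^TW_{H+1}(t)D_H\cdots W_{k+2}(t)D_{k+1}z_{k+1}.$$

This polynomial in $t$ has leading coefficient $\prod_{l=k+1}^{H+1}\|z_l\|^2>0$. It is nonzero for all small $t\ne0$, a contradiction.

(2) If $k<H$, choose distinct neurons $j_1,\dots,j_m$ in layer $k+1$ such that $j_i$ is active for $X_i$. Add $tq_i^T$ to row $j_i$ of $W_{k+1}$ for each $i$. This adds $tI$ to an $m\times m$ submatrix of $h_{k+1}(X)$, which therefore has rank $m$ for all small $t>0$. Repeating the step and using that regularity is open, we see that the condition $\operatorname{rank}h_H(X)=m$ is dense near $\Theta$.

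Since $\Theta$ is not a local minimum, it lies in the closure of the semialgebraic set $\{L<L(\Theta),\ \operatorname{rank}h_H(X)=m\}$. By the curve selection lemma, a continuous semialgebraic curve starts at $\Theta$ and lies in this set at all positive times. A semialgebraic function of one variable is constant or strictly monotone on some interval $(0,t_0)$; see [18] for both facts. Hence $L$ decreases strictly on an initial arc, which we may take as short as we like. From its endpoint, move $W_{H+1}$ along a segment to a solution of $W_{H+1}h_H(X)=Y$. ∎

**Analysis of active paths.** At initialization, a pattern that has reached a layer of width $d$ loses all its active paths there with probability $2^{-d}$. The next theorem shows that perturbations of constant size, chosen with full knowledge of the weights, barely change this exponent.

**Theorem 3.** *For every $\eta\in(0,1)$ there are $\varepsilon,\beta\in(0,1)$ and $d_*$, depending only on $\eta$, with the following property. Let $d_1=\dots=d_H=d\ge d_*$, and let $X_1,\dots,X_m$ be nonzero. With probability at least*

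$$1-(m+H)\,2^{-(1-\eta)d},$$

*for every $i$ and every sequence $U_1,\dots,U_H\in\mathbb R^d$ satisfying*

$$h_0=X_i,\qquad h_l=\varphi(U_l),\qquad\|U_l-W_l^0h_{l-1}\|\le\varepsilon\|h_{l-1}\|,\tag{2}$$

*each $U_l$ has at least $\beta d$ positive coordinates.*

The proof is in the supplementary material. The perturbations reach a continuum of trajectories, and a direct covering argument would lose a factor $e^{Cd}$ in every layer. We avoid this loss through an exact cancellation. A layer multiplies the number of distinguishable trajectories only when its active net inputs are unusually small, and on the exponential scale the probability of that event offsets the gain exactly.

**Analysis near the initial state.** Let $R$ be the infimum of $\operatorname{dist}(\Theta)$ over all $\Theta$ that are spurious local minima of the squared error for some targets.

**Theorem 4 (main result).** *Let $d_y=1$ and $d_1=\dots=d_H=d$, and let $X_1,\dots,X_m$ be linearly independent. Let $\eta,\varepsilon,d_*$ be as in Theorem 3.*

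1. *If $d\ge d_*$, then with probability at least $1-(m+H)2^{-(1-\eta)d}$, simultaneously for all losses $\ell_i$, every local minimum with $\operatorname{dist}(\Theta)\le\varepsilon$ fits every pattern. In particular, $R\ge\varepsilon$.*
2. *$R=0$ with probability at least $1-\exp(-H2^{-d})$. If the inputs are orthogonal, then $R=0$ with probability at least $1-\exp(-(m+H-1)2^{-d})$.*
3. *$R\le1$ with probability at least $1-e^{-cd}$, where $c>0$ is an absolute constant.*

*Proof.* (1) If $\operatorname{dist}(\Theta)\le\varepsilon$, then the net inputs of each pattern satisfy Eq. (2). On the event of Theorem 3, $\Theta$ is therefore $\lceil\beta d\rceil$-regular with $k=0$, and Theorem 1 applies.

(2) Suppose that all net inputs of some pattern $i$ in some layer are strictly negative. Take $Y_i=1$, all other targets zero, and $W_{H+1}=0$. Then $L=1/2$. At all nearby parameters $f(X_i)=0$, so $L\ge1/2$. On the other hand, a network consisting of one chain of neurons, with first weight vector $q_i$ and later weights $1$, has zero error. We have thus found a spurious local minimum.

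At initialization, given that $h_{l-1}(X_1)\ne0$, all coordinates of $U_l(X_1)$ are negative with probability $2^{-d}$. Otherwise $h_l(X_1)\neq0$ almost surely. Hence $P(R>0)\le(1-2^{-d})^H$; this is the dying mechanism of [10]. For orthogonal inputs, the $m$ vectors $U_1(X_i)$ are independent, and the bound improves to $(1-2^{-d})^{m+H-1}$.

(3) Put $x=X_1/\|X_1\|$, and subtract $(\varphi(W_1^0x)+t\mathbf 1)x^T$ from $W_1^0$, where $t>0$. All net inputs of $X_1$ in the first layer become negative. Letting $t\to0$ gives $R\le\|\varphi(W_1^0x)\|$. The square of this norm has mean $1/2$, and Gaussian concentration finishes the proof. ∎

If $d\ge(1+\alpha)\log_2(m+H)$, the choice $\eta=\alpha/(2+2\alpha)$ makes the failure probability in part 1 at most $(m+H)^{-\alpha/2}$. Together with part 2, this is the threshold stated in the introduction.

Next, let $X_1,\dots,X_m$ be unit vectors in any dimension, no two of which are parallel. For a standard Gaussian vector $g$, put

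$$\lambda=\lambda_{\min}\big(E[\varphi(X^Tg)\varphi(X^Tg)^T]\big).$$

We have $\lambda>0$. Indeed, at a generic point of the hyperplane $X_i^\perp$, only the $i$-th of the functions $g\mapsto\varphi(X_j^Tg)$ is non-differentiable, so these functions are linearly independent.

**Theorem 5.** *Let $\eta,\varepsilon,\beta,d_*$ be as in Theorem 3, and let $\delta\in(0,1)$. Suppose that $H\ge2$, $d_2=\dots=d_H=d\ge d_*$, and*

$$d_1\ge\max\Big\{d,\ C\frac m\lambda\log\frac{2m}\lambda\log\frac{2m}\delta\Big\}$$

*for a sufficiently large absolute constant $C$. With probability at least $1-\delta-2(m+H)2^{-(1-\eta)d}$, every $\Theta$ with*

$$\|(W_1-W_1^0)X\|_F\le\frac\varepsilon{20}\sqrt{\min\{\lambda,d/d_1\}},\qquad\|W_l-W_l^0\|\le\frac\varepsilon2\quad(2\le l\le H)\tag{3}$$

*is $\lceil\beta d\rceil$-regular. In particular, if $d_y=1$, then every local minimum satisfying Eq. (3) is global.*

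*Proof.* Let $z=\varphi(X^Tg)$ and $s^2=4\log(7m^{3/2}/\lambda)$. Let $A$ be the event $\max_i|X_i^Tg|\le s$. On $A$ we have $\|z\|^2\le ms^2$. By the Cauchy–Schwarz inequality,

$$E[\|z\|^21_{A^c}]\le\sqrt3\,m^{3/2}e^{-s^2/4}\le\lambda/4.$$

Hence $E[zz^T1_A]\succeq(3\lambda/4)I$.

The matrix Chernoff bound [19] states the following. If independent positive semidefinite $m\times m$ matrices have norms at most $B$, and their expected sum has smallest eigenvalue $\mu$, then their sum has smallest eigenvalue at least $2\mu/3$ with probability at least $1-me^{-\mu/(18B)}$. Applied to the rows of $h_1^0(X)=\varphi(W_1^0X)$, it gives

$$\sigma_{\min}(h_1^0(X))\ge\sqrt{\lambda/2}$$

with probability at least $1-\delta/2$. By Gaussian concentration, all $\|h_1^0(X_i)\|\ge1/2$ with probability at least $1-\delta/2$. Also $\|W_2^0\|\le4\sqrt{d_1/d}$ with probability at least $1-e^{-2d}$.

Assume these events and Eq. (3). Since $\varphi$ is $1$-Lipschitz, $\|h_1(X)-h_1^0(X)\|_F<\sqrt{\lambda/2}$, so $h_1(X)$ has rank $m$. Moreover,

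$$\|U_2(X_i)-W_2^0h_1^0(X_i)\|\le\frac\varepsilon2\|h_1^0(X_i)\|+5\sqrt{\frac{d_1}{d}}\,\|(W_1-W_1^0)X_i\|\le\varepsilon\|h_1^0(X_i)\|.$$

Conditionally on $W_1^0$, apply Theorem 3 to layers $2,\dots,H$ with inputs $h_1^0(X_i)$. The last assertion follows from Theorem 1. ∎

**Analysis during training.** The events above concern all parameters in a neighborhood at once. They therefore apply to trained weights, whatever their distribution. Theorems 1 and 2 give the following.

**Corollary 1.** *Let $d_y=1$, and let $\mathcal B$ be the neighborhood in Theorem 4(1) or Theorem 5. With the probability stated there, no sequence of parameters in $\mathcal B$ converges to a spurious local minimum. If also $\beta d\ge m$ and the error is the squared error, then every interior point of $\mathcal B$ with positive error is joined to a point of zero error by a strictly descending path inside $\mathcal B$.*

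## 3 Discussion

The variances $\sigma_l^2$ are arbitrary, so the results cover the He initialization [20] as well as the choice in [17]. The neighborhood extends beyond the NTK regime. Within it, every hidden weight matrix after the first can change by a fixed fraction of its norm, and the output can change by a factor exponential in $H$.

Allen-Zhu et al. [14] obtain a stronger conclusion in their smaller ball, namely a gradient bound that yields a rate of convergence. Our conclusion concerns the landscape. We do not prove that gradient descent stays in the neighborhood or converges at logarithmic width. When $\beta d<m$, we also do not claim that the neighborhood contains a global minimum for all targets. Our $\varepsilon$ is very small and our $d_*$ is very large, so the threshold is an asymptotic statement.

Some condition on the inputs is necessary. Suppose that $X_3=X_1+X_2$, where $X_1$ and $X_2$ are not parallel but are so close that their initial net inputs have the same strict signs. Then $f(X_3)=f(X_1)+f(X_2)$ near the initial hidden weights. With targets $(1,1,-1)$, zero output weights give a local minimum. It is spurious, because a single chain of neurons can produce the outputs $(1,0,0)$.

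For several outputs and $\beta d>m$, Theorem 2 excludes all spurious local minima in the same neighborhoods, except possibly those at which some pattern has at least $\beta d-m$ net inputs exactly equal to zero. We do not know whether such minima occur there.

## 4 Conclusions

For scalar-output ReLU networks on linearly independent inputs, $\log_2(m+H)$ is the sharp worst-case width threshold for the absence of spurious local minima near a Gaussian initialization. Across it, the distance to the nearest spurious local minimum jumps from zero to a positive constant. No assumption on the activity of paths is needed. It remains to treat all non-differentiable minima for several outputs, and to determine when gradient descent follows the descending paths found here.

## Supplementary material: proof of Theorem 3

We use the standard Gaussian concentration, Gaussian matrix norm and Bernstein inequalities [21]. The fact that each gate is open with probability $1/2$ is used as in [17, 22]. Estimating the volume of the points that follow a given trajectory by a determinant is an idea from smooth ergodic theory [23].

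**Notation.** Fix $\eta$, and put $\tau=(\eta/60)^2$ and $v_0=\tau^2/4$. The letters $C,c$ denote positive constants that depend only on $\tau$. We will choose an integer $K\geq2$, then an integer $T$, and finally take $d$ large. Until the last subsection, $W,W_1,\dots,W_T$ are independent $d\times d$ matrices with independent $N(0,1/d)$ entries. Thus $P(\|W\|>4)\le e^{-2d}$.

Define

$$\psi(u)=\Big(\sum_{j=1}^d\min\{\varphi(u_j)^2,1/d\}\Big)^{1/2}.$$

This function is $1$-Lipschitz, $\psi(u)\le\|\varphi(u)\|$, and $u$ has at least $d\psi(u)^2$ positive coordinates. For a standard normal $g$,

$$Ee^{-\min\{\varphi(g)^2,1\}/\tau}\le\tfrac12\big(1+(1+2/\tau)^{-1/2}+e^{-1/\tau}\big)\le\tfrac12(1+2\sqrt\tau).$$

For $u\sim N(0,I/d)$, Markov's inequality therefore gives

$$P(\psi(u)\le2\tau)\le2^{-d}e^{(4\tau+2\sqrt\tau)d}\le2^{-d}e^{\eta d/10}.\tag{4}$$

The *trajectory* of a unit vector $x$ is defined by

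$$x_0=x,\qquad u_l=W_lx_{l-1},\qquad x_l=\varphi(u_l)/\|\varphi(u_l)\|.$$

If $\varphi(u_l)=0$, we let $x_l$ be the first basis vector. The trajectory of a unit vector $e$ is denoted by $e_l$. We repeatedly use the inequality $\big\|x/\|x\|-y/\|y\|\big\|\le2\|x-y\|/\|x\|$.

The main step is the following statement about one block of layers.

**Proposition 1.** *There are $\rho\in(0,1)$, $T$ and $d_*$, depending only on $\eta$, with the following property. Let $d\ge d_*$, and fix unit vectors $\bar x$ and $e$. With probability at least $1-\frac12\,2^{-(1-\eta)d}$, all $\|W_l\|\le4$, and the trajectory of every unit vector $x$ with $\|x-\bar x\|\le\rho$ satisfies*

*(a) $\psi(u_l)\ge\tau$ for all $1\le l\le T$;*

*(b) $\|x_l-e_l\|\le\rho/2$ for some $1\le l\le T$.*

### One layer

Let $g,g'$ be independent standard normal variables, and put $g_v=\sqrt v\,\varphi(g)-\varphi(-g)$. For $v\in[v_0,1]$ and $\theta\in[0,\pi]$, define

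$$\bar S(v,\theta)=\Big(\frac12,\ \frac v2,\ E\varphi(g_v\cos\theta+g'\sin\theta)^2,\ E\big[\varphi(g_v)\varphi(g_v\cos\theta+g'\sin\theta)\big]\Big).$$

This function is $C$-Lipschitz. The arc-cosine formula [24] gives

$$\bar S(1,\theta)=\tfrac12\big(1,1,1,F(\theta)\big),\qquad F(\theta)=\cos\theta+\frac{\sin\theta-\theta\cos\theta}\pi.\tag{5}$$

For $\theta\le\pi/2$, its third and fourth coordinates satisfy

$$\bar S^{(3)}(v,\theta)\le\frac12-\frac{(1-v)\cos^2\theta}4,\qquad\bar S^{(4)}(v,\theta)\ge\frac v7.\tag{6}$$

For the first bound, replacing $g$ by $g_v\le g$ does not increase the integrand, and decreases it by at least $(1-v)g^2\cos^2\theta$ on $\{g,g'>0\}$. For the second, the same quadrant contributes $(v\cos\theta)/4+(\sqrt v\sin\theta)/(2\pi)\ge v/7$.

Let $x,e$ be unit vectors at angle $\theta$. Let $D$ be any diagonal matrix with entries in $\{0,1\}$, which need not agree with the signs of $u=Wx$. Put

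$$p=\frac{\operatorname{tr}D}d,\qquad a=\|Du\|,\qquad S=\big(p,\ a^2,\ \|\varphi(We)\|^2,\ \langle Du,\varphi(We)\rangle\big).$$

With $\log_+=\max\{0,\log\}$, define

$$\delta=\min\Big\{1,\min_{v\in[v_0,1]}\|S-\bar S(v,\theta)\|\Big\},\qquad\Gamma(p,a)=\frac12\int_0^p\log_+\frac s{a^2}\,\mathrm ds.$$

Thus $\Gamma=\frac12\big(p\log(p/a^2)-p+a^2\big)$ if $a^2\le p$, and $\Gamma=0$ otherwise. For $r\in(0,1]$, define the weight

$$w_r(x,e,W,D)=\exp\Big(d\Big[\Gamma(p,a)+\kappa\delta^2-\frac{\|Du-\varphi(u)\|^2}r\Big]\Big)$$

if $a\ge\tau/2$, and $w_r=0$ otherwise. The constant $\kappa$ is chosen in the next lemma.

**Lemma 1.** *There is $\kappa>0$, depending only on $\tau$, such that for all unit vectors $x,e$ and all $r\in(0,1]$,*

$$E\sum_Dw_r(x,e,W,D)\le Cd\,e^{Cd\sqrt r}.$$

*Proof.* Write the $j$-th coordinates of $\sqrt d\,Wx$ and $\sqrt d\,We$ as $g_j$ and $g_j\cos\theta+g_j'\sin\theta$, where all $g_j,g_j'$ are independent standard normal variables. Let $n_v$ be the density of $N(0,v)$, and put

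$$\mathcal L_v=\prod_{j:D_{jj}=1}\frac{n_v(g_j)}{n_1(g_j)}=\exp\Big(-\frac d2\Big[p\log v+\Big(\frac1v-1\Big)a^2\Big]\Big).$$

If $a\ge\tau/2$, then $v^*=\min\{1,a^2/p\}$ lies in $[v_0,1]$, and $\mathcal L_{v^*}=e^{d\Gamma(p,a)}$. Rounding $v^*$ up to the grid $V=\{e^{-j/d}:j=0,1,\dots\}\cap[v_0,1]$ decreases $\log\mathcal L_v$ by at most $1/2$. Hence

$$e^{d\Gamma(p,a)}\le2\sum_{v\in V}\mathcal L_v,\qquad|V|\le Cd.$$

Fix $v\in V$. Summing over $D$ and integrating with the factor $\mathcal L_v\exp(-d\|Du-\varphi(u)\|^2/r)$ is integration against a product measure on the triples $(D_{jj},g_j,g_j')$. Each factor has density

$$n_v(g)n_1(g')e^{-\varphi(-g)^2/r}\quad\text{if }D_{jj}=1,\qquad n_1(g)n_1(g')e^{-\varphi(g)^2/r}\quad\text{if }D_{jj}=0.$$

The part of this factor on which $D_{jj}=1_{\{g>0\}}$ has mass exactly $1$, and is the law of $(1_{\{g_v>0\}},g_v,g')$. The integral of $1+g^2+g'^2$ over the remaining part is at most $C\sqrt r$. The product measure therefore has mass at most $e^{Cd\sqrt r}$.

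Normalize it to a probability measure, with expectation $\tilde E$. Under this measure, $S$ is an average of $d$ independent identically distributed vectors, and

$$\|\tilde ES-\bar S(v,\theta)\|\le C\sqrt r.$$

The coordinates of these vectors have subexponential norms at most $C$, since both densities above are at most $Cn_1(g)n_1(g')$. By Bernstein's inequality, $\delta'=\min\{1,\|S-\tilde ES\|\}$ exceeds $t$ with probability at most $8e^{-cdt^2}$. Thus $\tilde Ee^{2\kappa d\delta'^2}\le C$ for a sufficiently small $\kappa$. Since $\delta^2\le2\delta'^2+Cr$, we get $\tilde Ee^{\kappa d\delta^2}\le Ce^{Cdr}$. Summing over $V$ proves the lemma. ∎

### Expansion of volume

The same function $\Gamma$ governs the expansion of volume. Put

$$r_l=(K+l)^{-4},\qquad\sigma=K^{-5},\qquad\rho=K^{-6},\qquad c_l=2\sigma^2/r_l^2.$$

Note that $\sum_{l\ge0}\sqrt{r_l}\le2/K$.

Given $0\le t\le T$, diagonal $0$–$1$ matrices $D_1,\dots,D_t$ and numbers $a_1,\dots,a_t\in[\tau,4]$, define

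$$p_l=\frac{\operatorname{tr}D_l}d,\qquad\gamma_l=\max\{0,p_l-a_l^2\},$$

$$J_0=I,\qquad J_l=a_l^{-1}D_lW_lJ_{l-1},\qquad Q=\sum_{l=0}^tc_lJ_l^TJ_l.$$

**Lemma 2.** *Fix $K$ and $T$. For all sufficiently large $d$, with probability at least $1-e^{-d}$, all $\|W_l\|\le4$ and*

$$\frac1{2d}\log\det(I+Q)\le\sum_{l=1}^t\Gamma(p_l,a_l)+\frac C{\sqrt K}\Big(1+\sum_{l=1}^t\gamma_l^2\Big)\tag{7}$$

*simultaneously for all choices of $t$, $(D_l)$ and $(a_l)$. The constant $C$ does not depend on $K$ or $T$.*

*Proof.* We first bound $E\det(I+Q)$ for a fixed choice. Let $c_0'=1+c_0$ and $c_l'=c_l$ for $l\ge1$. Put

$$M_t=c_t'I,\qquad M_{l-1}=c_{l-1}'I+a_l^{-2}W_l^TD_lM_lD_lW_l,$$

so that $M_0=I+Q$. By permutation invariance, all principal $j\times j$ minors of $M_l$ have the same expectation $\mu_l(j)$, with $\mu_l(0)=1$.

Two $i\times i$ minors of $W_l$ with the same columns and different row sets are uncorrelated, and each has second moment $i!/d^i$. Also $M_l$ is independent of $W_l$. With $k_l=\operatorname{tr}D_l$, the Cauchy–Binet formula gives

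$$\mu_{l-1}(j)=\sum_{i=0}^j\binom ji(c_{l-1}')^{j-i}\,\frac{k_l(k_l-1)\cdots(k_l-i+1)}{(da_l^2)^i}\,\mu_l(i).\tag{8}$$

Set

$$\xi_l=\Big(\frac{K+l}{K+l-1}\Big)^{10},\qquad\Lambda_l=\prod_{j=1}^{k_l}\max\Big\{1,\frac{j\xi_l}{da_l^2}\Big\}.$$

The fraction in Eq. (8) is at most $\Lambda_l\xi_l^{-i}$. Backward induction and the binomial theorem give $\mu_l(j)\le B_l^j\prod_{s=l+1}^t\Lambda_s$, where $B_t=c_t'$ and $B_{l-1}=c_{l-1}'+B_l/\xi_l$. Here

$$B_0=1+2\sigma^2K^{10}\sum_{l=0}^t(K+l)^{-2}\le1+\frac4K.$$

Comparing a monotone sum with an integral, we have

$$\log\Lambda_l\le d\int_0^{p_l}\log_+\frac{s\xi_l}{a_l^2}\,\mathrm ds+C\le d\big[2\Gamma(p_l,a_l)+(\gamma_l+\log\xi_l)\log\xi_l\big]+C.$$

The second inequality holds because inserting $\xi_l$ raises the integrand by at most $\log\xi_l$, on an interval of length $\max\{0,p_l-a_l^2/\xi_l\}\le\gamma_l+\log\xi_l$.

Since $\sum_l(\log\xi_l)^2\le200/K$, the Cauchy–Schwarz inequality shows that for large $d$, Eq. (7) holds with $E\det(I+Q)$ in place of $\det(I+Q)$.

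It remains to make the bound simultaneous. Write $Q=A^TA$, where $A$ is obtained by stacking the matrices $\sqrt{c_l}J_l$. The gradient of $\log\det(I+A^TA)$ in $A$ is $2A(I+A^TA)^{-1}$, whose Frobenius norm is at most $\sqrt d$. On the set where all $\|W_l\|\le4$, the map $(W_l)\mapsto A$ is Lipschitz in the Frobenius norms, with a constant $C'=C'(\tau,K,T)$. On this set, $\log\det(I+Q)$ is therefore a $C'$-Lipschitz function of the standard normal entries of the matrices $\sqrt d\,W_l$.

Extend it to a $C'$-Lipschitz function on the whole space. By Markov's inequality and $Te^{-2d}<1/4$, the median of the extension is at most $\log(4E\det(I+Q))$. By Gaussian concentration, the extension exceeds its median by $d/K$ with probability at most $\exp(-d^2/(2K^2C'^2))$.

Restrict the $a_l$ to a grid of mesh $1/d$. There are at most $(T+1)(5d\,2^d)^T$ choices in total, so the union bound gives a failure probability that is exponentially small in $d^2$. Rounding the $a_l$ to the grid changes both sides of Eq. (7) by $O_{\tau,K,T}(1/d)$, which is at most $1/K$ for large $d$. Adding the probability $Te^{-2d}$ for the norms completes the proof. ∎

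### Comparison with a reference trajectory

Say that $x$ *survives to time $t$* if $\psi(u_l)\ge\tau$ for $1\le l\le t$. For such an $x$, let $D_l$ be the projection onto the positive coordinates of $u_l$. Let $p_l,a_l,S_l,\delta_l$ be the one-layer quantities for $(x_{l-1},e_{l-1},W_l,D_l)$, and let $\gamma_l$ be as above. Let $\theta_l$ be the angle between $x_l$ and $e_l$. Finally, put

$$\Delta_l=\min\Big\{1,\Big|\|\varphi(W_le_{l-1})\|^2-\frac12\Big|\Big\}.$$

**Lemma 3.** *If all $\|W_l\|\le4$ and $x$ survives to time $t$, then for $3\le l\le t$,*

$$\gamma_l+|\cos\theta_l-F(\theta_{l-1})|\le C(\delta_{l-1}+\delta_l+\Delta_l).$$

*Proof.* The vectors $x_j,e_j$ are nonnegative for $j\ge1$, so $\theta_j\le\pi/2$. The left side is at most $2$. We may therefore assume that $\zeta=\delta_{l-1}+\delta_l+\Delta_l$ is smaller than a suitable constant.

By Eq. (6), $S_{l-1}^{(4)}\ge v_0/7-\delta_{l-1}\ge v_0/14$. Both vectors in this inner product have norm at most $4$, so $\cos\theta_{l-1}\ge v_0/224$.

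Let $v$ attain the minimum in the definition of $\delta_l$. Again by Eq. (6),

$$\frac{(1-v)\cos^2\theta_{l-1}}4\le\frac12-\bar S^{(3)}(v,\theta_{l-1})\le\delta_l+\Delta_l.$$

Hence $1-v\le C\zeta$, and so $\|S_l-\bar S(1,\theta_{l-1})\|\le C\zeta$. The claim follows from Eq. (5), because

$$\gamma_l\le|S_l^{(1)}-S_l^{(2)}|,\qquad\cos\theta_l=S_l^{(4)}\big/\sqrt{S_l^{(2)}S_l^{(3)}}.\qquad∎$$

### Proof of Proposition 1

**Step 1: a first moment.** Let $y=\bar x+\sigma G/\sqrt d$, where $G$ is an independent standard Gaussian vector. For any sequence of diagonal $0$–$1$ matrices $D_l$, put

$$z_0=y/\|y\|,\qquad z_l=D_lW_lz_{l-1}/\|D_lW_lz_{l-1}\|.$$

If a denominator vanishes, take the first basis vector; the corresponding weight below is then zero. With $E_y$ denoting expectation over $y$ alone, define

$$Z_t=E_y\sum_{D_1,\dots,D_t}\ \prod_{l=1}^tw_{r_{l-1}}(z_{l-1},e_{l-1},W_l,D_l).$$

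For $t<T$, define $Z_t'$ by inserting the factor $1\{\psi(W_{t+1}z_t)\le2\tau\}$ in each summand.

For fixed $y,D_1,\dots,D_{l-1}$, the vectors $z_{l-1},e_{l-1}$ depend only on $W_1,\dots,W_{l-1}$. We may thus integrate from the last layer backward. For large $K$ and then large $d$, Lemma 1 and Eq. (4) give

$$EZ_t\le(Cd)^te^{Cd/K}\le e^{\eta d/10},\qquad EZ_t'\le2^{-d}e^{2\eta d/10}.\tag{9}$$

**Step 2: a good event.** The $\Delta_l$ are independent, and Bernstein's inequality gives $Ee^{cd\Delta_l^2}\le C$. Hence $\sum_{l\le T}\Delta_l^2\le2/c$ except with probability $C^Te^{-2d}$. Let $\mathcal G$ be the intersection of this event with that of Lemma 2. For large $d$, we have $P(\mathcal G^c)\le2e^{-d}$.

**Step 3: every surviving trajectory contributes to $Z_t$.** Assume $\mathcal G$. Let $x$ be a unit vector with $\|x-\bar x\|\le\rho$ that survives to time $t$. Form $J_l$ and $Q$ from its own $D_l$ and $a_l\in[\tau,4]$. Then $J_lx=x_l$. Consider the set

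$$\mathcal Y=\Big\{y:\sum_{l=0}^t\frac{\|J_l(y-x)\|^2}{r_l^2}\le1\Big\}.$$

With $b=\sqrt d(\bar x-x)/\sigma$, the condition $y\in\mathcal Y$ reads $(G+b)^TQ(G+b)\le2d$. Here $\|b\|^2\le d/K^2$.

For any symmetric measurable set $A$,

$$P(G+b\in A)=e^{-\|b\|^2/2}E[\cosh\langle G,b\rangle\,1_A(G)]\ge e^{-\|b\|^2/2}P(G\in A).$$

Next, multiplying the standard Gaussian density by $e^{-G^TQG/2}\le1$ gives $\det(I+Q)^{-1/2}$ times the density of $N(0,(I+Q)^{-1})$. Under the latter law, $G^TQG$ has mean at most $d$, so it is at most $2d$ with probability at least $1/2$. Together these facts give

$$P_y(\mathcal Y)\ge\tfrac12e^{-d/(2K^2)}\det(I+Q)^{-1/2}.\tag{10}$$

Let $y\in\mathcal Y$, and form $z_l$ with the same matrices $D_l$. Then $\|z_l-x_l\|\le2r_l$. Hence $\tilde u_l=W_lz_{l-1}$ is within $8r_{l-1}$ of $u_l$. Take $K$ so large that $8r_0\le\tau/2$. Then $\|D_l\tilde u_l\|\ge\tau/2$.

At any coordinate where $D_l$ disagrees with the sign of $\tilde u_l$, the absolute value of $\tilde u_l$ is at most that of $\tilde u_l-u_l$. Therefore

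$$\|D_l\tilde u_l-\varphi(\tilde u_l)\|\le8r_{l-1}.$$

Replacing $x_{l-1}$ by $z_{l-1}$ also changes $S$, $\theta$, $\Gamma$ and $\delta^2$ by at most $Cr_{l-1}$. It follows that

$$w_{r_{l-1}}(z_{l-1},e_{l-1},W_l,D_l)\ge\exp\big(d[\Gamma(p_l,a_l)+\kappa\delta_l^2-Cr_{l-1}]\big).\tag{11}$$

In $Z_t$, keep only this sequence $(D_l)$ and these $y$. When Eqs. (7), (10) and (11) are combined, the terms $\Gamma(p_l,a_l)$ cancel. For large $d$, we obtain

$$\frac1d\log Z_t\ge\kappa\sum_{l=1}^t\delta_l^2-\frac C{\sqrt K}\Big(1+\sum_{l=1}^t\gamma_l^2\Big).$$

By Lemma 3, the bound $\gamma_1,\gamma_2\le1$ and Step 2, we have $\sum_l\gamma_l^2\le C(1+\sum_l\delta_l^2)$. None of these constants depends on $K$ or $T$. We can therefore fix $K$, depending only on $\eta$, so that

$$\frac1d\log Z_t\ge\frac\kappa2\sum_{l=1}^t\delta_l^2-\frac\eta{10}.\tag{12}$$

If in addition $t<T$ and $\psi(u_{t+1})<\tau$, then $\psi(W_{t+1}z_t)\le\tau+8r_t\le2\tau$ for all $y\in\mathcal Y$. In that case Eq. (12) also holds for $Z_t'$.

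**Step 4: survival and return.** By Eq. (9) and Markov's inequality, the three conditions

$$\mathcal G,\qquad Z_T\le e^{2d},\qquad Z_t'<e^{-\eta d/10}\quad(0\le t<T)$$

hold together except with probability at most $3e^{-d}+T2^{-d}e^{3\eta d/10}$. For fixed $T$ and large $d$, this is at most $\frac12\,2^{-(1-\eta)d}$. Assume these conditions.

If (a) first failed for some $x$ at time $t+1$, then Step 3 would give $Z_t'\ge e^{-\eta d/10}$. This proves (a).

Every $x$ under consideration thus survives to time $T$, and Eq. (12) gives $\sum_{l\le T}\delta_l^2\le6/\kappa$. Suppose that (b) fails for $x$, so that $\theta_l>\rho/2$ for all $1\le l\le T$. The function $F(\theta)-\cos\theta$ is positive and increasing on $(0,\pi/2]$. Let $g_*>0$ be its value at $\rho/2$. Summing Lemma 3 and applying the Cauchy–Schwarz inequality gives

$$1\ge\cos\theta_T-\cos\theta_2\ge(T-2)g_*-C\sqrt T.$$

Choose $T$, depending only on $\eta$, so large that this is false. Then choose $d_*$. This proves (b). ∎

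### Proof of Theorem 3

Take $\rho$ and $T$ from Proposition 1, and put

$$\varepsilon=(\tau/8)^T\min\{\rho/2,\tau/8\},\qquad\beta=\tau^2/4.$$

Append $T$ independent layers to the network, and extend any sequence satisfying Eq. (2) through them without perturbation. Fix a unit vector $e_1\in\mathbb R^d$, and let $e_2,e_3,\dots$ be its trajectory under $W_2^0,W_3^0,\dots$. We require the following events.

- For each $i$, $\psi(W_1^0X_i/\|X_i\|)\ge\tau$. We then put $\bar x_i=\varphi(W_1^0X_i)/\|\varphi(W_1^0X_i)\|$.
- For each $i$, the conclusion of Proposition 1 holds for $(\bar x,e)=(\bar x_i,e_1)$ and layers $2,\dots,T+1$.
- For each $1\le k\le H$, it holds for $(\bar x,e)=(e_k,e_k)$ and layers $k+1,\dots,k+T$.

In each application, the two vectors are independent of the layers used. By Eq. (4) and Proposition 1, after increasing $d_*$ if necessary, the total failure probability is at most $(m+H)2^{-(1-\eta)d}$.

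Assume these events, and take any sequence satisfying Eq. (2). Write $\hat h_l=h_l/\|h_l\|$. In the first layer,

$$\psi(U_1/\|X_i\|)\ge\tau-\varepsilon\ge\tau/2,\qquad\|\hat h_1-\bar x_i\|\le2\varepsilon/\tau\le\rho.$$

Suppose now that $k\le H$, that $h_k\ne0$, and that $\hat h_k$ is within $\rho$ of a center $\bar x$ used above at layer $k$. Let $x_l,u_l$ be the unperturbed trajectory of $\hat h_k$ through the next $T$ layers, and put $b_l=\|\hat h_{k+l}-x_l\|$. Thus $b_0=0$. By Eq. (2) and Proposition 1(a), we have inductively

$$\Big\|\frac{U_{k+l}}{\|h_{k+l-1}\|}-u_l\Big\|\le4b_{l-1}+\varepsilon\le\frac\tau2,\qquad b_l\le\frac2\tau(4b_{l-1}+\varepsilon),\qquad b_l+\varepsilon\le\Big(\frac8\tau\Big)^l\varepsilon.$$

The first inequality gives $\psi(U_{k+l}/\|h_{k+l-1}\|)\ge\tau/2$. Hence $h_{k+l}\ne0$, so the induction continues, and $U_{k+l}$ has at least $\beta d$ positive coordinates for every $1\le l\le T$.

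By Proposition 1(b) and $b_l\le\rho/2$, there is $1\le l\le T$ with $\|\hat h_{k+l}-e_{k+l}\|\le\rho$. We restart the argument at layer $k+l$. After finitely many restarts, all $H$ layers are covered. ∎
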